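# Exact Solvability in the Shallow-to-Deep Limit of Implicit Fourier Neural Operators, with Applications to Heterogeneous Material Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit Fourier neural operator (IFNO) applies one ReLU layer $L$ times with step $1/L$, and is deepened by reusing its weights. We ask which material responses such a network reproduces exactly as $L\to\infty$ with the weights fixed. Although each finite-depth network is piecewise linear, the limit can multiply, divide and extract roots. We prove that, up to nowhere dense sets of inputs, the limits on a given grid are precisely the maps obtained locally by solving finitely many exponential-polynomial equations, one unknown at a time. In particular, a single IFNO solves any given nondegenerate polynomial system exactly. Its error can be made $O(L^{-r})$ for any $r$ with $O(r)$ channels, which is optimal for acyclic layers. This covers discretized Darcy flow and Mooney–Rivlin elasticity. As an application, we show that a two-layer Holzapfel–Gasser–Ogden laminate is solved exactly by an IFNO under traction control, and by no IFNO under displacement control.

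## 1. Introduction

After discretization, the response of a heterogeneous material is defined by an implicit system $\mathcal H(U;F)=0$. Here $F$ collects the loading and the microstructure, and $U$ is the displacement or pressure. Neural operators such as the Fourier neural operator [2] replace the solution of this system by a forward pass.

You, Zhang, Ross, Lee and Yu [1] designed the IFNO to imitate a solver for such systems. They train it by the shallow-to-deep technique [3]: the weights found at depth $L$ initialize depth $2L$, and the step is halved. Their approximation theorem, however, selects a new width and new weights for each tolerance. A classical solver is one finite object whose error vanishes under refinement. This suggests a question:

> For which implicit problems does one IFNO, with fixed weights, converge to the exact solution under shallow-to-deep refinement?

One might expect only very special problems to qualify. The network has no multiplication units. Moreover, refinement leaves the final time unchanged, so it gives a fixed-point iteration no additional time to converge.

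In this work, we show that the network has another resource: the times at which its neurons switch. These are roots of equations whose coefficients the network can set. Our contributions are the following.

1. We characterize the shallow-to-deep limits, up to nowhere dense sets, by chains of one-variable equations (Theorem 1). This is a continuous-depth counterpart of the identification of ReLU networks with piecewise linear functions [4].
2. We solve every nondegenerate polynomial system exactly, with any prescribed order of convergence in $L$ (Theorem 2). No convergent fixed-point iteration is assumed.
3. We exhibit a fiber-reinforced specimen whose response is analytic but is not the limit of any IFNO on any interval of loads (Theorem 3).

Section 2 fixes the setting and reviews earlier work. Section 3 proves the general theorems. Section 4 treats porous media and algebraic elastic laws, Section 5 treats the fiber-reinforced specimen, and Section 6 concludes.

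## 2. Background and Related Work

### 2.1 Problem statement: The shallow-to-deep limit

Fix a structured grid $\chi=\{x_1,\dots,x_M\}$. The input is $f(x)=[x,\hat f(x)]$, where the vector of nodal values of $\hat f$ is an injective affine function of $F\in\mathbb R^n$. This includes arbitrary nodal data and padded boundary data. With $\sigma(a)=a_+=\max(a,0)$ and $\Delta t=1/L$, an IFNO with $d$ channels is

$$
\begin{aligned}
h(x,0)&=Pf(x)+p,\\
h(x,t+\Delta t)&=h(x,t)+\Delta t\,\sigma\big(Wh(x,t)+\mathcal F^{-1}[R\cdot\mathcal Fh(\cdot,t)](x)+c\big),\\
\mathcal G_L(F)(x)&=Q_2\,\sigma\big(Q_1h(x,1)+q_1\big)+q_2 .
\end{aligned}
\tag{2.1}
$$

All parameters are independent of $x$, $t$ and $L$. We call the IFNO *acyclic* if $W$ and all the Fourier multipliers in $R$ are strictly lower triangular.

Stacking the nodal features into $H\in\mathbb R^{dM}$, we recognize (2.1) as Euler's method for

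$$
\dot H=\sigma(VH+C),\qquad 0\le t\le1. \tag{2.2}
$$

Let $\mathcal G_\infty$ be the output of (2.2). By Gronwall's inequality, $\mathcal G_L-\mathcal G_\infty=O(1/L)$ on compact sets, and the maps $\mathcal G_L$ share one Lipschitz constant. We say that the IFNO *represents* a map $G$ on a compact set $D\subset\mathbb R^n$ if $\mathcal G_\infty=G$ on $D$.

### 2.2 Three relevant lines of work

**Weights that depend on the tolerance.** Approximation theorems are available for IFNOs [1], equilibrium neural operators [5], weight-tied neural ODEs [6] and neural flow operators [7]. Autonomous ReLU flows also interpolate finite data sets exactly [8]. These results do not identify the maps that one network computes.

**Fixed weights and unbounded time.** A single ReLU recurrence can converge to any polynomial [9] or continuous function [10] on an interval. Sharp multivariate rates are proved in [11]. There the step is fixed and the time horizon tends to infinity. Theorem 3 shows that such universality fails under shallow-to-deep refinement, even for analytic targets.

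**Exact representation with richer layers.** General vector fields and general implicit operators are studied in [12, 13]. Closest to Theorem 2, Mis, Lassas and de Hoop [14] represent semialgebraic functions by a homotopy ODE whose right-hand side uses products and matrix inversion. We use one autonomous ReLU layer, so these operations must themselves be constructed.

We borrow several ideas. Squaring by integrating a rectified ramp is familiar from analog multipliers [15]. The recursion in Lemma 4 adapts Yarotsky's squaring construction [16] and its higher-base version [17]; here the step size supplies the base. Lemma 3 is a case of a theorem of Camlibel, Pang and Shen [18]. Section 5 combines the dimension counting used for exponential fields [24] with a descent in the tradition of Liouville and Rosenlicht [25].

## 3. Exact Solvability by IFNOs

### 3.1 Exact representation properties

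Let $\mathcal E$ be the algebra of real exponential polynomials, spanned by the functions $t^ke^{\alpha t}\cos\beta t$ and $t^ke^{\alpha t}\sin\beta t$.

**Definition 1.** Let $O\subset\mathbb R^n$ be open, and let $\tau_1,\dots,\tau_k:O\to\mathbb R$ be analytic. Put $\mathcal A_0=\mathbb R[F]$, and let $\mathcal A_i$ be the algebra generated by $\mathcal A_{i-1}$ and all $\psi\circ\tau_i$ with $\psi\in\mathcal E$. The $\tau_i$ form a *root chain* if for each $i$ there is a finite sum

$$
z_i(F,t)=\sum_j a_j(F)\psi_j(t),\qquad a_j\in\mathcal A_{i-1},\quad\psi_j\in\mathcal E,
$$

with $z_i(F,\tau_i(F))=0$ and $\partial_tz_i(F,\tau_i(F))\ne0$ on $O$.

A map is *solvable at* $F_0$ if, near $F_0$, its components belong to $\mathcal A_k$ for some root chain. It is *polynomially solvable* if this holds with $\mathbb R[t]$ in place of $\mathcal E$.

Division is included through the equation $at-1=0$. Logarithms and the Lambert function are other examples.

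**Theorem 1 (Characterization).**

(a) *If $G$ is solvable at every point of a compact set $D$, then some IFNO using only the zero Fourier mode represents $G$ on $D$.*

(b) *For every IFNO, $\mathcal G_\infty$ is solvable at every point of a dense open subset of $\mathbb R^n$.*

(c) *Both statements hold with "acyclic IFNO" and "polynomially solvable" in place of "IFNO" and "solvable".*

The proof needs some terminology and three lemmas. A *program* is a lifting layer together with a system

$$
\dot h=\sigma(Wh+R_0\bar h+c),\qquad t\ge0,
$$

where $\bar h$ is the grid average. Running it until time $T$ is equivalent to using the weights $T(W,R_0,c)$ in (2.2). Depth $L$ then corresponds to the Euler step $T/L$.

A *signal* is an affine function of $(h(x,t),\bar h(t))$ with constant coefficients. Programs can run side by side, and we may include $t$ and the components of $f$ among the signals.

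Given a signal $y$, one new channel produces $\int_0^t\sigma(y)$. New channels can also solve any linear system $\dot v=Jv+\beta y$ with $v(0)=0$: write $v=v^+-v^-$ and $\dot v^\pm=\sigma(\pm(Jv+\beta y))$. The first operation preserves acyclicity. So does the second when $J$ is strictly lower triangular.

A function $a$ on $\chi\times D$ is *stored* if some signal equals $a$ for all $t\ge t_0$, with $t_0$ independent of $(x,F)$. Stored functions are continuous, and are closed under linear combinations and grid averages. A *profile* is a compactly supported $C^1$ function of $t$ with finitely many pieces, each in $\mathcal E$.

**Lemma 1.** *If $a_1,\dots,a_k$ are stored and $\phi_1,\dots,\phi_k$ are profiles, then*

$$
\int_{\mathbb R}\sigma\Big(\sum_j a_j\phi_j(t)\Big)\,dt
$$

*is stored in a channel of its own. The number of new channels depends only on the profiles. Piecewise polynomial profiles preserve acyclicity.*

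*Proof.* Let a signal $y$ store $a$ from an integer time $t_0$ onward. It is bounded, say by $B$. Since $a$ is a linear combination of $1$ and $(a+B)/(2B)$, we may assume $0\le y\le1$.

We first remove the influence of the values of $y$ before $t_0$. Put $t_*=t_0+1$ and form the signal

$$
s(t)=\frac12\int_0^t\big[\sigma(t'-t_*+y(t'))-\sigma(t'-t_*-y(t'))\big]\,dt' .
$$

Then $s=0$ for $t\le t_0$, $s\le2a$ for $t_0\le t\le t_*+1$, and $s=a(t-t_*)$ afterwards. For any $t_1\ge t_*+2$, the signal

$$
\rho=s-(t_1-t_*)y
$$

is therefore nonpositive up to time $t_*+1$, and equals $a(t-t_1)$ afterwards. Hence, for all $t\ge0$,

$$
q(t):=\int_0^t\sigma(\rho)=\tfrac12\,a\,(t-t_1)_+^2. \tag{3.1}
$$

If $\psi\in\mathcal E$ and $\psi(0)=\psi'(0)=0$, Taylor's formula gives

$$
a\,\psi(t-t_1)\mathbf 1_{t\ge t_1}=\psi''(0)q(t)+\int_0^t\psi'''(t-t')q(t')\,dt' .
$$

We can write $\psi'''(t)=\alpha^{\mathsf T}e^{tJ}\beta$, with $J$ strictly lower triangular if $\psi$ is a polynomial. The right-hand side is thus a signal.

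A profile is a finite sum of such truncated functions, one for each knot. After translating all profiles by the same large integer, $\sum_ja_j\phi_j$ is therefore a signal. One more channel integrates its positive part, and is constant once $t$ has passed the supports. ∎

**Lemma 2.**

(i) *If $a$ and $b$ are stored, so are $\sigma(a)$, $ab$ and, when $b$ has no zero, $1/b$. Each operation costs a bounded number of channels.*

(ii) *Let $z(t)=\sum_ja_j\psi_j(t)$, with $a_j$ stored and $\psi_j\in\mathcal E$. Suppose that, throughout $\chi\times D$, we have $z'>0$ on a fixed interval $[\alpha,\beta]$ and $z(\alpha)<0<z(\beta)$. Let $\tau$ be the root in this interval. Then $\psi(\tau)$ is stored for every $\psi\in\mathcal E$.*

*Acyclicity is preserved in (i), and in (ii) when $\psi$ and the $\psi_j$ are polynomials.*

*Proof.* (i) Define an even profile $\omega$ and an odd profile $\eta$, both piecewise quadratic with integer knots. On $[-1,1]$, set $\omega=1$ and $\eta=t$. At $t=1,2,3,4$, prescribe the derivatives

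$$
\omega'=0,\,-1,\,0,\,0,\qquad \eta'=1,\,0,\,-\tfrac32,\,0,
$$

and let both profiles vanish for $t\ge4$. Then $\eta\ge\omega\ge0$ on $[1,\infty)$, where their integrals are $17/6$ and $1$, respectively. Consequently $\sigma(a)=\frac14\int\sigma(a\omega)$. For $b>0$ and $|a|\le b$, we also obtain

$$
\frac{a^2}{b}=2\int_{\mathbb R}\sigma(a\omega+b\eta)\,dt-4a-\frac{20}{3}b. \tag{3.2}
$$

Taking $b$ to be a large constant gives squares, and hence products. Taking $a$ to be a small constant gives reciprocals of positive functions. In general, $1/b=b/b^2$.

(ii) By compactness, $\tau$ ranges in a compact subset of $(\alpha,\beta)$. Let $\zeta$ be a $C^3$ piecewise polynomial cutoff, supported in $(\alpha,\beta)$ and equal to $1$ on that range. Put $g=\zeta\psi$. Integration by parts gives

$$
\int_{\mathbb R}(g'z'+2gz'')'\,\sigma(z)\,dt
=-\int_\tau^\beta\big(g\,(z')^2\big)'\,dt
=\psi(\tau)\,z'(\tau)^2. \tag{3.3}
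$$

The left side equals $\sum_ja_j\int\gamma_j\sigma(z)$, where each $\gamma_j=(g'\psi_j'+2g\psi_j'')'$ is a profile. Adding a large nonnegative spline cutoff writes $\gamma_j$ as a difference of nonnegative profiles $\gamma_j^\pm$. Since

$$
\gamma_j^\pm\sigma(z)=\sigma\Big(\sum_ka_k\,\gamma_j^\pm\psi_k\Big),
$$

Lemma 1 and part (i) show that (3.3) is stored. Divide by the same expression with $\psi=1$. ∎

For the converse, put $Y=(1,H)$ and let $\ell_j(Y)$ be the components of $VH+C$. For a set $I$ of indices, define

$$
\Gamma_I=\{Y:\ \ell_j(Y)\ge0\text{ for }j\in I,\quad \ell_j(Y)\le0\text{ for }j\notin I\}.
$$

On $\Gamma_I$, equation (2.2) is a linear system $\dot Y=A_IY$.

**Lemma 3** (see [18])**.** *For each trajectory, $[0,1]$ is a finite union of closed intervals on each of which $Y$ stays in one $\Gamma_I$.*

*Proof.* Translate a given time to $0$. By induction, the $k$-th Picard iterate is a polynomial just to the right of $0$. It differs from $Y$ by $O(t^{k+1})$. Thus each $\ell_j(Y(t))$ either has a leading term $c_jt^{m_j}$ or is *flat*, meaning $O(t^k)$ for all $k$.

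Let $I$ consist of the indices with $c_j>0$. Then $\dot Y-A_IY$ is flat, and hence so is $Y-\tilde Y$, where $\tilde Y=e^{tA_I}Y(0)$. The analytic functions $\ell_j(\tilde Y)$ have the same leading terms as $\ell_j(Y)$, and vanish identically in the flat case. So $\tilde Y$ stays in $\Gamma_I$ for a short time, and equals $Y$ there by uniqueness.

The same argument applies backward in time. Compactness finishes the proof. ∎

**Proof of Theorem 1.** (a) For large $N$, the stored function $e_j(x)=\sigma(1-N\|x-x_j\|_1)$ is the indicator of the node $x_j$. If $|a|\le B$, then

$$
e_ja=\sigma(a-B+2Be_j)-Be_j. \tag{3.4}
$$

Averaging $e_j\hat f$ recovers each nodal input, so the coordinates of $F$ are stored.

Fix $F_0\in D$ and a root chain for $G$ near $F_0$. On a sufficiently small closed cube centered at $F_0$, each $z_i$ or its negative satisfies the inequalities of Lemma 2(ii) on a fixed interval around $\tau_i(F_0)$. Let $\pi$ be the coordinatewise projection onto this cube. It is built from $\sigma$, so $\pi(F)$ is stored. By Lemma 2 and induction on $i$, the function $a\circ\pi$ is stored for every $a\in\mathcal A_i$. In particular, the components of $G\circ\pi$ are stored.

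Cover $D$ by the interiors of finitely many such cubes, with centers $F_\nu$, half-sides $r_\nu$ and projections $\pi_\nu$. The functions $w_\nu=\sigma(r_\nu-\|F-F_\nu\|_\infty)$ are stored, and on $D$,

$$
G=\frac{\sum_\nu w_\nu\,(G\circ\pi_\nu)}{\sum_\nu w_\nu}.
$$

Thus every nodal value $G_j$ is stored, and so is $u=\sum_je_jG_j$. Lemma 1 places $4\sigma(u)$ and $4\sigma(-u)$ in channels, from which the projection layer returns $u$. Run the program until these channels are constant, and rescale time.

(b) Fix $F$ and put $\tau_0=0$. Given $\tau_{i-1}$, let $I_i$ be the pattern that Lemma 3 assigns just to its right. Follow the corresponding linear flow until it leaves $\Gamma_{I_i}$, and call the exit time $\tau_i$. Each step reaches at least the next endpoint in Lemma 3. Time $1$ is therefore reached after finitely many exits $\tau_1<\dots<\tau_k<1$. Write

$$
Y_i(F,t_1,\dots,t_i)=e^{(t_i-t_{i-1})A_{I_i}}\cdots e^{t_1A_{I_1}}Y(0).
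$$

At the $i$-th exit, some function $t\mapsto\ell_{j_i}(Y_i(F,\tau_1,\dots,\tau_{i-1},t))$ vanishes without vanishing identically. If its zero has multiplicity $m_i$, then the exit times satisfy

$$
Z_i:=\partial_{t_i}^{\,m_i-1}\ell_{j_i}(Y_i)=0,\qquad \partial_{t_i}Z_i\ne0,\qquad i=1,\dots,k. \tag{3.5}
$$

The output is an affine function of $Y_{k+1}(F,\tau_1,\dots,\tau_k,1)$, determined by the activation pattern of the projection layer.

There are countably many choices of $k$, patterns, indices and multiplicities. For each choice, (3.5) is triangular and nondegenerate. Its solution set is therefore covered by countably many graphs of analytic maps $F\mapsto(t_1,\dots,t_k)$ over open balls. Each $Z_i$ is a sum of products of an affine function of $F$ and exponential polynomials in the individual $t_j$. Hence each graph is a root chain.

We have obtained countably many solvable maps $G_\nu$ on balls $O_\nu$ such that the sets $\{F\in O_\nu:\mathcal G_\infty(F)=G_\nu(F)\}$ cover $\mathbb R^n$. Each set is relatively closed in its ball. By Baire's theorem, the union of their interiors is dense.

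(c) For polynomial chains, the construction in (a) is acyclic. Conversely, an acyclic IFNO has $A_I^{d+1}=0$, so all the matrix exponentials in (b) are polynomials. ∎

### 3.2 Convergence properties

We now turn to implicit problems, under two assumptions.

**Assumption 1.** The components of $G$ are among those of a continuous map $U^*$, defined near $D$, that solves a square polynomial system $\mathcal H(U^*(F);F)=0$.

**Assumption 2.** The matrix $\partial_U\mathcal H(U^*(F);F)$ is invertible for every $F\in D$.

Auxiliary unknowns are allowed, so the equations may contain quotients and radicals. Although (2.1) is a first-order scheme for a nonsmooth equation, its output can converge to any order.

**Theorem 2 (Exact solution to any order).** *Let Assumptions 1–2 hold.*

(a) *There is a constant $C_0$ such that, for every integer $r\ge1$, some acyclic IFNO with at most $C_0r$ channels represents $G$ on $D$ and satisfies*

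$$
\sup_{F\in D}\|\mathcal G_L(F)-G(F)\|\le C_rL^{-r}
$$

*for all multiples $L$ of a fixed power of two.*

(b) *If $D$ contains a segment on which $G$ is not affine, then for every acyclic IFNO with $d$ channels there is $c'>0$ such that this error is at least $c'L^{-2d}$ for all $L$.*

The divisibility condition eventually holds along every sequence of depth doublings. Together, the two parts show that order $r$ requires $\Theta(r)$ channels in an acyclic layer.

For the proof, we run programs with the Euler step $\delta=1/N$, $N\in\mathbb N$. A family of functions $a=a_\delta$ on $\chi\times D$ is *held* if some signal of an acyclic program and some integer $t_0$ have the following property. For every $T$ and all sufficiently small $\delta$, the discretized signal equals $a_\delta$ at all time steps in $[t_0,T]$. The program does not depend on $\delta$. Such a signal has a bound independent of $T$ and of small $\delta$.

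**Lemma 4.**

(i) *If $a$ is stored by an acyclic program, then some family $a+O(\delta)$ is held.*

(ii) *If $a$ is held, so is $\sigma(a)$.*

(iii) *If $a$ and $b$ are held, then some family $ab+O(\delta^{2k})$ is held, using $O(k)$ new channels.*

*Proof.* (i) Adding a constant, assume $a>0$. By Lemma 2, the root $b=(3a/4)^{2/3}$ of $t^3-9a^2/16$ is stored by a bounded signal $y$. For large $t_1$, the channel with preactivation $y-(t-t_1)^2$ has final value $\frac43b^{3/2}=a$. After a fixed time, this preactivation is at most $-1$. Euler's method has error $O(\delta)$ on bounded time intervals. The discretized channel is therefore constant from that time until $T$, with value $a+O(\delta)$.

(ii) We repeat Lemma 1 with integer $t_1$. For $w\ge0$ and $\theta=\{w/\delta\}$, the fractional part, direct summation gives

$$
\delta\sum_{j\ge1}\sigma(w-j\delta)=\tfrac12w(w-\delta)+\tfrac12\delta^2\theta(1-\theta).
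$$

The last term is the same for $w=t-t_*+a$ and $w=t-t_*-a$, because $t-t_*\in\delta\mathbb Z$. Thus $s=a(t-t_*-\delta/2)$ for $t\ge t_*+1$. The bounds on $s$ at earlier times are unchanged. It follows that

$$
\sigma(\rho)=a\,(t-t_1-\delta/2)_+,\qquad q=\tfrac12a\,(t-t_1-\delta)_+^2 .
$$

This is exactly (3.1), delayed by one step. For piecewise quadratic profiles with integer knots, Lemma 1 therefore holds for held families, with $\int$ replaced by the sum $\delta\sum_{t\in\delta\mathbb Z}$.

Put $\mathsf B(x)=\{x\}^2-\{x\}+\frac16$. This function is even, $1$-periodic and of mean zero. For a continuous, compactly supported, piecewise $C^2$ function $v$, the Euler–Maclaurin formula reads

$$
\delta\sum_{t\in\delta\mathbb Z}v(t)=\int v\,dt-\frac{\delta^2}{2}\int\mathsf B(t/\delta)\,dv'(t). \tag{3.6}
$$

A density that is constant between consecutive integers contributes nothing to the last integral. The sum for $\omega$ is thus exactly $4$, which proves (ii).

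(iii) Let $b>0$ and $|a|<b$. For $v=\sigma(a\omega+b\eta)$, the measure $dv'$ consists of such a density and an atom of mass $b$ at $-a/b$. The discrete version of (3.2) therefore holds the family

$$
\operatorname{Sq}(a,b)=\frac{a^2}{b}-b\delta^2\,\mathsf B\Big(\frac a{b\delta}\Big).
$$

By continuity, this formula also applies when $|a|=b$.

Now suppose $|a|\le b/2$, and let $\theta\in[0,\frac12]$ be the distance from $x=a/(b\delta)$ to $\mathbb Z$. Then $\mathsf B(x)=\theta^2-\theta+\frac16$ and $\mathsf B(2x)=4\theta^2-2\theta+\frac16$. Hence the following families are held:

$$
\begin{aligned}
b'&:=-6\operatorname{Sq}(0,b)=b\delta^2,\\
a'&:=2\operatorname{Sq}(a,b)-\tfrac12\operatorname{Sq}(2a,b)+\tfrac14b'=b'\theta .
\end{aligned}
$$

They satisfy $|a'|\le b'/2$ and

$$
\frac{a^2}{b}=\operatorname{Sq}(a,b)-a'+\frac{b'}6+\frac{(a')^2}{b'}.
$$

The remainder has the same form as the original expression. After $k$ rounds it is at most $b\delta^{2k}/4$. Starting with a large constant $b$ gives squares, and polarization gives products. ∎

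**Proof of Theorem 2.** (a) We first show that $U^*$ is polynomially solvable at each $F_0\in D$. It is analytic by the implicit function theorem. The algebra

$$
\mathbb R[F,U,1/\det\partial_U\mathcal H]/(\mathcal H)
$$

is étale over $\mathbb R[F]$. We use the local structure theorem for étale algebras [20]. After inverting an element that is nonzero at $(F_0,U^*(F_0))$, this algebra is isomorphic over $\mathbb R[F]$ to $(\mathbb R[F,t]/(z))[1/g]$, where $z,g$ are polynomials and $\partial_tz$ is invertible.

Evaluating along $U^*$ turns $t$ into an analytic simple root $\tau(F)$ of $z$. The components of $U^*$ become polynomials in $F$, $\tau$ and $1/g(F,\tau)$, as required.

By the proof of Theorem 1, an acyclic program stores $U^*$. By Cramer's rule, one also stores $J^*=(\partial_U\mathcal H(U^*;F))^{-1}$. Lemma 4(i) gives held approximations to both, with error $O(\delta)$. The input $F$ is held exactly, by (3.4) and Lemma 4(ii).

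Suppose that $U=U^*+O(\delta^k)$ and $J=J^*+O(\delta^k)$ are held. Apply the inverse-free Newton step [19]

$$
U'=U-J\,\mathcal H(U;F),\qquad J'=2J-J\,\partial_U\mathcal H(U';F)\,J .
$$

Taylor's formula gives $U'=U^*+O(\delta^{2k})$. With $A=(J^*)^{-1}$, the identity

$$
2J-JAJ=J^*-(J-J^*)A(J-J^*)
$$

then gives $J'=J^*+O(\delta^{2k})$. The step is a fixed polynomial map, so Lemma 4(iii) implements it to the same accuracy with $O(k)$ channels.

Taking $k=1,2,4,\dots$ reaches order $r$ with $O(r)$ channels in total. Distributing the result to the nodes by (3.4) adds no error. Choose a power of two $T$ beyond all the holding times. The estimate follows for $L=TN$ with $N$ large, and enlarging $C_r$ covers the remaining $N$. Letting $L\to\infty$ gives $\mathcal G_\infty=G$ on $D$.

(b) Restrict $F$ to the segment. On a subinterval where all earlier channels are affine in $F$ at all layers, the next channel has $ML$ affine preactivations. These divide the subinterval into at most $ML+1$ pieces. Including the projection layer, $\mathcal G_L$ thus has $O(L^d)$ affine pieces.

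Some component of $G$ has second derivative bounded away from zero on a fixed subsegment. That subsegment contains an interval, of length at least a constant times $L^{-d}$, on which $\mathcal G_L$ is affine. The error there is at least a constant times the squared length. ∎

For analytic targets and acyclic layers, the characterization has no exceptional set.

**Corollary 1.** *Let $G$ be analytic on a connected open set containing $D$, and let $D$ have nonempty interior. An acyclic IFNO represents $G$ on $D$ if and only if the components of $G$ are algebraic over $\mathbb R(F)$.*

*Proof.* If $G$ is represented, Theorem 1(c) gives algebraic relations on a ball, and these extend by analyticity. Conversely, the Artin–Mazur theorem [21, Chapter 8] states that an algebraic analytic germ is a component of a nondegenerate solution of a square polynomial system. Such a germ is polynomially solvable by the first step of the preceding proof. Concatenate the chains of the components and apply Theorem 1(c). ∎

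## 4. Examples

### 4.1 Darcy flow in a heterogeneous medium

Consider the five-point discretization of $-\nabla\cdot(b\nabla u)=g$, with Dirichlet data $u_D$, on a square grid of $M$ nodes. Let $F=(b,g,u_D)$ range over a compact set on which $b>0$. The system matrix is symmetric positive definite. Banded Gaussian elimination uses $O(M^2)$ arithmetic operations, and its pivots are positive.

By Lemma 2(i), one IFNO with $O(M^2)$ channels represents the discrete solution exactly, simultaneously for all these permeabilities, sources and boundary values. Theorem 2 gives any order of convergence with additional channels.

These weights depend on the grid, and exactness does not extend to the continuum.

**Proposition 1.** *Let an IFNO with finitely many Fourier modes act on functions on $[0,1]^2$. Its shallow-to-deep limit cannot equal the solution of $-\Delta u=g$, with zero boundary values, for all smooth $g$ with $|g|\le1$.*

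*Proof.* Let $m(t)$ collect the retained Fourier coefficients of $h(\cdot,t)$. Uniformly for $|g|\le1$, the function $\partial_th$ is bounded and Lipschitz in $t$. Hence $m$ lies in a bounded subset of $C^{1,1}([0,1])$. Such a set is covered by $\exp(O(\varepsilon^{-1/2}))$ uniform balls of radius $\varepsilon$ [22].

Divide the square into $N^2$ cells. In each cell, place either zero or a rescaled copy of a fixed nonnegative interior bump of height one. For large $N$, two of these $2^{N^2}$ sources, $g$ and $\tilde g$, have trajectories $m$ within $2N^{-3}$ of each other. Wherever both sources vanish, Gronwall's inequality shows that the outputs differ by $O(N^{-3})$.

Choose a cell where the sources differ. Let $\zeta$ be a rescaled cutoff supported in that cell and equal to $1$ near its bump. Then $\|\Delta\zeta\|_{L^1}=O(1)$, and both sources vanish on the support of $\Delta\zeta$. Exactness would give, for a fixed $c'>0$,

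$$
c'N^{-2}=\Big|\int(g-\tilde g)\zeta\Big|=\Big|\int(u-\tilde u)\Delta\zeta\Big|=O(N^{-3}),
$$

a contradiction. ∎

### 4.2 Hyperelastic materials with algebraic stress laws

For neo-Hookean and generalized Mooney–Rivlin materials, the stress is an algebraic function of the deformation gradient. After quadrature and the introduction of auxiliary unknowns, the finite element equations are polynomial, with arbitrary elementwise moduli.

Theorem 2 therefore applies to every continuous equilibrium branch with positive deformation Jacobians and invertible tangent stiffness. The branch need not be stable, and no initial guess is supplied to the network.

## 5. Application: A Fiber-Reinforced Laminate

### 5.1 Setting

We use the Holzapfel–Gasser–Ogden energy of [1, Section 4.2], with vertical fibers and no dispersion. The lower and upper halves of the unit square have the same positive parameters $c_{10},K,k_2$, but different positive fiber moduli $k_{1,1}\ne k_{1,2}$.

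The bottom is fixed, the sides slide vertically, and the top is pulled upward. The deformation gradient in layer $j$ is $\operatorname{diag}(1,\lambda_j)$, with $\lambda_j>1$. With $\mu=c_{10}+K/2$, the vertical nominal stress is

$$
S_j(\lambda)=\mu(\lambda-\lambda^{-1})+4k_{1,j}\,\lambda(\lambda^2-1)\,e^{k_2(\lambda^2-1)^2}.
$$

Under a uniform traction $T_y>0$, equilibrium means $S_j(\lambda_j)=T_y$. Under a top displacement $U_y>0$, it means

$$
S_1(\lambda_1)=S_2(\lambda_2),\qquad \lambda_1+\lambda_2=\xi:=2+2U_y. \tag{5.1}
$$

Each $S_j$ maps $(1,\infty)$ onto $(0,\infty)$ with positive derivative. Both problems thus have unique analytic solutions. We assume that the grid has a node above the bottom edge in the lower layer, so that the nodal displacement determines $\lambda_1$.

### 5.2 Results and discussion

**Theorem 3.**

(a) *Under traction control, there are at most four exceptional loads such that an IFNO represents the displacement on any given compact subset of $(0,\infty)$ avoiding them.*

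(b) *Under displacement control, no IFNO represents the displacement on any interval of positive length, whatever its width, Fourier modes and weights.*

We use Ax's theorem [23]: if holomorphic germs $y_1,\dots,y_m$ in one variable, with $m\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+1 .
$$

Given a root chain in the variable $\xi$, we work with meromorphic germs at a point of its domain. Put

$$
\Lambda_i=\operatorname{span}_{\mathbb C}\{1,\xi,\tau_1,\dots,\tau_i\},\qquad
\mathbb K(X)=\mathbb C(y,e^y:y\in X),\qquad \mathbb K_i=\mathbb K(\Lambda_i).
$$

Then $\mathcal A_i\subset\mathbb K_i$.

**Lemma 5.** *If holomorphic germs $y_1,\dots,y_m$ are $\mathbb Q$-linearly independent modulo $\Lambda_i$, then they and their exponentials have transcendence degree at least $m$ over $\mathbb K_i$.*

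*Proof.* Call a $\mathbb Q$-space $X\supset\mathbb C$ *tight* if

$$
\operatorname{trdeg}_{\mathbb C}\mathbb K(X)\le\dim_{\mathbb Q}(X/\mathbb C)+1<\infty .
$$

We claim that every finite subset of $\Lambda_i$ lies in a tight subspace of $\Lambda_i$. For $i=0$, use spaces of the form $\mathbb C+\sum_j\mathbb Q\nu_j\xi$.

For the inductive step, we may assume $\tau_i\notin\Lambda_{i-1}$. Write each given element as an element of $\Lambda_{i-1}$ plus a multiple of $\tau_i$. Choose a tight $X'\subset\Lambda_{i-1}$ containing the first summands, and large enough that $\mathbb K(X')$ contains the coefficients of $z_i$. Choose $\mathbb Q$-independent numbers $\nu_1,\dots,\nu_r\in\mathbb C$ whose integer span contains the multipliers of $\tau_i$ and all complex exponents occurring in $z_i$.

Passing to $X=X'+\sum_j\mathbb Q\nu_j\tau_i$ increases the dimension by $r$. The equation $z_i=0$ is a Laurent polynomial relation over $\mathbb K(X')$ among the $r+1$ elements $\tau_i,e^{\nu_1\tau_i},\dots,e^{\nu_r\tau_i}$. It is nontrivial because $\partial_tz_i\neq0$. The transcendence degree therefore increases by at most $r$, proving the claim.

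For tight $X\subset\Lambda_i$, apply Ax's theorem to a basis of $X/\mathbb C$ together with the $y_j$. This gives transcendence degree at least $m$ over $\mathbb K(X)$. Any finite collection of algebraic relations over $\mathbb K_i$ is defined over one such field, so the same bound holds over $\mathbb K_i$. ∎

**Proof of Theorem 3.** (a) In layer $j$, put $E=\lambda^2-1$, $t=k_2E^2$ and $w=4k_{1,j}e^t$. Then

$$
\lambda^2\big(S_j(\lambda)^2-T_y^2\big)=\Phi(E):=E^2\big(\mu+w(1+E)\big)^2-T_y^2(1+E).
$$

The product $\Phi(E)\Phi(-E)$ is even in $E$, so it is a polynomial in $T_y$, $t$ and $e^t$. The physical root $t$ is simple unless $\Phi(-E)$ also vanishes there. In that case, eliminating $T_y$ gives

$$
\mu^2=16k_{1,j}^2\,e^{2t}(1-t/k_2),
$$

which has at most two solutions. Away from the corresponding loads, $t$, $E=\sqrt{t/k_2}$ and $\lambda=\sqrt{1+E}$ form a root chain. Apply Theorem 1(a).

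(b) Suppose an IFNO represents the displacement on an interval. By Theorem 1(b), $\lambda:=\lambda_1$ belongs to $\mathbb K_k$ for some root chain on a subinterval. Put

$$
y_1=k_2(\lambda^2-1)^2,\qquad y_2=k_2\big((\xi-\lambda)^2-1\big)^2 .
$$

Equation (5.1) has the form

$$
e^{y_2}=\alpha\,e^{y_1}+\beta,\qquad \alpha,\beta\in\mathbb C(\xi,\lambda). \tag{5.2}
$$

Clearly $\alpha\ne0$. Also $\beta\ne0$, because the different fiber moduli force $\lambda_1\ne\lambda_2$, and $\lambda-\lambda^{-1}$ is strictly increasing.

*Step 1: if $\lambda$ is algebraic over $\mathbb K_i$, then $y_1,y_2\in\Lambda_i$.* In this case $y_1,y_2,\alpha,\beta$ are algebraic over $\mathbb K_i$. By (5.2), the elements $y_j,e^{y_j}$ have transcendence degree at most one over $\mathbb K_i$. Lemma 5 then gives integers $(n_1,n_2)\ne(0,0)$ with $n_1y_1+n_2y_2\in\Lambda_i$. Hence

$$
(e^{y_1})^{n_1}(\alpha e^{y_1}+\beta)^{n_2}\in\mathbb K_i .
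$$

The rational function $X^{n_1}(\alpha X+\beta)^{n_2}$ is nonconstant, since $\alpha\beta\ne0$. Thus $e^{y_1}$ is algebraic over $\mathbb K_i$, and so is $e^{y_2}$. Applying Lemma 5 to each $y_j$ separately gives $y_1,y_2\in\Lambda_i$.

*Step 2: if moreover $i\ge1$, then $\lambda$ is algebraic over $\mathbb K_{i-1}$.* The complex dimension of $\Lambda_i/\Lambda_{i-1}$ is at most one. So $\gamma_1y_1+\gamma_2y_2\in\Lambda_{i-1}\subset\mathbb K_{i-1}$ for some complex pair $(\gamma_1,\gamma_2)\ne(0,0)$. This expression is a polynomial in $\lambda$ over $\mathbb C(\xi)$. Its quartic and cubic coefficients are $k_2(\gamma_1+\gamma_2)$ and $-4k_2\gamma_2\xi$, which cannot both vanish. This proves the step.

Descending to $i=0$ and using Step 1, we find that $y_1$ is affine in $\xi$ on a subinterval. By analyticity, it is affine on $(2,\infty)$. But $1<\lambda<\xi-1$, so $0<y_1=O((\xi-2)^2)$ as $\xi\downarrow2$. No affine function has this property. ∎

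Traction control separates the two exponentials, so the network can solve for them in turn. Displacement control couples them, and every fixed IFNO then has a positive limiting error on every interval of loads. Approximation with weights that depend on the tolerance remains possible.

## 6. Conclusion

In the shallow-to-deep limit, an IFNO computes by solving one-variable equations through its switching times. This suffices for every nondegenerate polynomial problem on a given grid, with any order of convergence in depth. It does not suffice for a two-layer exponential material under displacement control.

These results concern representation in exact arithmetic. Our widths and weights may be very large, and we do not claim that training finds them. Two questions remain open: which singularities can occur on the exceptional set in Theorem 1(b), and whether a layer with cycles can converge to a nonlinear analytic response faster than every power of $1/L$.
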